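# THE SIZE OF ROBUST SUBSPACE CORRECTION METHODS FOR H(curl) SYSTEMS ON DOMAINS WITH MANY HANDLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a space decomposition must be, in the worst case, for subspace correction to converge uniformly as $\epsilon\to0$ for the operator $\operatorname{curl}\operatorname{curl}+\epsilon I$. We use natural boundary conditions and lowest order edge elements on quasi-uniform meshes of Lipschitz polyhedra in $\mathbb R^3$. The size of a decomposition is the number of nonzero edge coefficients in energy-orthogonal bases of its subspaces. For at most $N$ edges and first Betti number at most $\beta$, where $\beta\ge2$, the worst-case size has exact order $N\sqrt{b\log b}$, with $b=\min\{\beta,N^{2/3}\}$. The same formula gives the total support of the sparsest basis of curl-free fields. We also construct domains with braided tunnels of width $h$ on which every method of size $N\log^{O(1)}N$ is, up to logarithms, as slow as point Gauss–Seidel. On these domains, convergence uniform in both $\epsilon$ and $N$ requires size at least of order $N^{13/9}/\log^3N$.

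*Keywords:* Nearly singular problems; subspace corrections; edge elements; cohomology; lower bounds.

AMS Subject Classification: 65N55, 65F10, 65N30, 57M15

## 1. Introduction

Let $V$ be the lowest order edge element space on a quasi-uniform mesh $\mathcal T$ of a polyhedron $\Omega\subset\mathbb R^3$, and let $N=\dim V$. Our subject is the nearly singular problem: Find $u\in V$ such that
$$a(u,v):=(\operatorname{curl}u,\operatorname{curl}v)+\epsilon(u,v)=(f,v),\qquad\forall v\in V.\tag{1.1}$$
Write $\mathcal N=\{v\in V:\operatorname{curl}v=0\}$. Lee, Wu, Xu and Zikatanov (Ref. 13, Theorem 4.2) proved that successive subspace correction with exact solvers, based on $V=\sum_iV_i$, converges uniformly in $\epsilon$ provided that

**(A1)** $\quad\mathcal N=\sum_i(V_i\cap\mathcal N)$.

The same principle underlies the multigrid methods of Refs. 2, 11 and 15. Its necessity for additive methods on a fixed space is proved in Ref. 4. The application to (1.1) in Ref. 13 assumes that $\Omega$ is convex. Then $\mathcal N$ is spanned by the gradients of the nodal functions, and (A1) can be met with $O(N)$ nonzero coefficients.

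We ask how much of this survives on a general polyhedron. If the first Betti number is $\beta$, then $\beta$ further curl-free fields, called cuts, are needed. The obvious bound on their total support is $\beta N$, but it can be far too large. Consider a box pierced by a square array of straight tunnels. Narrow ribbons between neighboring tunnels serve as cuts, with total support $O(N)$. If the tunnels are braided, the topology stays the same, but the ribbons are stretched. The question is whether some other choice of subspaces avoids the stretching.

We measure a decomposition by its *size* $S$, the number of nonzero edge coefficients in $a$-orthogonal bases of all the $V_i$, and we put $\omega=S/N$. A multigrid method with bounded-dimensional local problems and bounded overlap on each of $O(\log N)$ levels has $\omega=O(\log N)$. The subspaces are otherwise arbitrary and may depend on $\epsilon$. As in Ref. 13, we write the squared energy norm convergence rate as $1-1/K$.

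Our main result (Theorems 3.1 and 4.1) concerns the least size $S_*(\mathcal T)$ for which $K$ can stay bounded as $\epsilon\to0$. Over quasi-uniform meshes of Lipschitz polyhedra with at most $N$ edges and first Betti number at most $\beta$, where $\beta\ge2$ and $N$ is large,
$$\max_{\mathcal T}S_*(\mathcal T)\simeq N\sqrt{b\log b},\qquad b=\min\{\beta,N^{2/3}\}.\tag{1.2}$$
In particular, size $O(N^{4/3}\sqrt{\log N})$ always suffices, and even the logarithm is necessary.

The bound on $K$ in this result may depend on the mesh. Theorems 5.1 and 5.2 show that such dependence cannot be avoided. On one family of domains, whose tunnels have the width $h$ of a mesh cell, we prove
$$K\gtrsim\frac{1}{\epsilon h^2\,\omega^3\log^7N}\quad\text{if }\omega\le\frac{c_0N^{1/3}}{\log^2N},\qquad\quad\liminf_{\epsilon\to0}K\gtrsim\frac{N^{4/3}}{\omega^3\log^8N}\quad\text{for every }\omega.\tag{1.3}$$
Point Gauss–Seidel has $\omega=1$ and $K\lesssim1+(\epsilon h^2)^{-1}$. Hence, on these domains, a method of multigrid size gains at most a power of $\log N$ over it, even for $\epsilon=1$. The second bound shows that convergence uniform in both parameters costs polynomially more than (A1).

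The closest earlier work gives constructions. Cuts are computed from boundary cycles in Ref. 7, and Ref. 12 classifies such cycles by linking numbers. Ref. 5 reports that the Hiptmair–Xu preconditioner deteriorates on elongated domains with holes. It obtains a two-level method that is robust in the topology, with a coarse space containing all gradients. Ref. 6 gives subquadratic solvers for 1-Laplacians on certain well-shaped complexes with arbitrary Betti numbers. We are not aware of an earlier general bound on the total support of cuts that improves on $\beta N$, or of a superlinear lower bound for (1.1) that covers all decompositions. Note that size counts explicitly stored basis vectors. Our bounds do not apply to the running time of solvers that represent their subspaces implicitly.

Section 2 reduces robustness to a question about sparse vectors in $\mathcal N$. The two halves of (1.2) are proved in Secs. 3 and 4, and (1.3) is proved in Sec. 5. Section 6 lists what remains open.

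## 2. Notation and Preliminaries

The domain $\Omega$ is a bounded connected Lipschitz polyhedron. Every tetrahedron of $\mathcal T$ has diameter at most $2h$ and contains a ball of radius $\vartheta h$, where $\vartheta\in(0,1/5]$ is fixed. The constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\vartheta$ and on the number $\theta$ below. In particular, they do not depend on $\Omega$. A dilation changes $h$ to $1$ and $\epsilon$ to $\epsilon h^2$, so **we take $h=1$ in all proofs**. A ball of radius $r\ge1$ then meets $O(r^3)$ edges.

The coefficients of $u\in V$ are its edge integrals $u_e$, and $\operatorname{nnz}(u)$ is the number of nonzero ones. With $\|\cdot\|_0$ denoting the $L^2$ norm,
$$\|u\|_0^2\simeq\sum_eu_e^2,\qquad\|\operatorname{curl}u\|_0^2\simeq\sum_f(du)_f^2,$$
where $(du)_f$ is the flux of $\operatorname{curl}u$ through the face $f$. Thus $\mathcal N$ is the space of simplicial 1-cocycles. Its quotient by the gradients is $H^1(\overline\Omega;\mathbb R)$, which has dimension $\beta$.

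A *method* consists of a decomposition $V=\sum_{i=1}^JV_i$ and linear solvers $T_i:V\to V_i$ such that
$$\|T_iv\|_a^2\le\theta\,a(T_iv,v),\qquad\forall v\in V,$$
for a fixed $\theta\in[1,2)$. This corresponds to (4.21) of Ref. 13. It holds for the exact solvers, the $a$-orthogonal projections $P_i$. We set
$$E=(I-T_J)\cdots(I-T_1),\qquad\|E\|_a^2=1-1/K.$$

In each $V_i$ choose an $a$-orthonormal basis with the fewest nonzero coefficients, and let $\{\phi_k\}$ be the list of all these vectors. The *size* of the method is
$$S=\sum_k\operatorname{nnz}(\phi_k)=\omega N.$$
Clearly $\omega\ge1$. If $V_i$ is supported on $s_i$ edges, then $S\le\sum_is_i\dim V_i$. For Gauss–Seidel on the augmented system of Ref. 13, Sec. 3, $S$ is the number of nonzeros in the matrix $(\Phi,I)$.

The first lemma is a form of the known comparison between successive and additive corrections (see Ref. 16).

**Lemma 2.1.** *If $K<\infty$, then for every $v\in V$ and every linear functional $w$ on $V$,*
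$$w(v)^2\lesssim K\,\|v\|_a^2\sum_kw(\phi_k)^2.\tag{2.1}$$

**Proof.** Write $w=a(y,\cdot)$. Put $y_0=y$, $y_i=(I-T_i)y_{i-1}$ and $\Delta=\|y\|_a^2-\|Ey\|_a^2$. Telescoping gives $\Delta\ge(2/\theta-1)\sum_i\|T_iy_{i-1}\|_a^2$. Therefore
$$\Delta\le2a(y,y-Ey)=2\sum_ia(P_iy,T_iy_{i-1})\lesssim\Big(\sum_i\|P_iy\|_a^2\Big)^{1/2}\Delta^{1/2}.$$
It follows that $\|y\|_a^2\le K\Delta\lesssim K\sum_i\|P_iy\|_a^2=K\sum_kw(\phi_k)^2$. Now use $|w(v)|\le\|y\|_a\|v\|_a$. □

**Remark 2.1.** Our lower bounds use $K$ only through (2.1). They therefore also hold for the condition number of an additive operator $\sum_iT_i$ with $a$-symmetric positive semidefinite $T_i:V\to V_i$, because $T_i\le\lambda_{\max}(\sum_jT_j)P_i$.

**Lemma 2.2.** *Suppose that along a sequence $\epsilon\to0$ there are methods of size at most $S$ with $K\le K_0$. Then there are $\psi_k\in\mathcal N$ with $\|\psi_k\|_0\le1$ and $\sum_k\operatorname{nnz}(\psi_k)\le S$ such that*
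$$w(v)^2\lesssim K_0\|v\|_0^2\sum_kw(\psi_k)^2\tag{2.2}$$
*for all $v\in\mathcal N$ and all linear functionals $w$. In particular, the $\psi_k$ span $\mathcal N$.*

**Proof.** We have $\|\sqrt\epsilon\,\phi_k\|_0\le1$ and $\|\operatorname{curl}\sqrt\epsilon\,\phi_k\|_0\le\sqrt\epsilon$. Pass to a subsequence on which the number and the supports of the $\phi_k$ are constant and $\sqrt\epsilon\,\phi_k\to\psi_k$. Since $\|v\|_a^2=\epsilon\|v\|_0^2$ on $\mathcal N$, inequality (2.1) tends to (2.2). □

Let $S_*(\mathcal T)$ be the least $S$ for which there are methods of size at most $S$, one for each $\epsilon\in(0,1]$, with $\sup_\epsilon K<\infty$. Let $Z(\mathcal T)$ be the least total number of nonzero coefficients in a basis of $\mathcal N$. Then
$$N\le Z(\mathcal T)\le S_*(\mathcal T)\le N+Z(\mathcal T).\tag{2.3}$$
The first inequality holds because every edge is in the support of a gradient. The second is Lemma 2.2. For the third, take the one-dimensional spaces spanned by the edge basis functions and by a sparsest basis of $\mathcal N$. They satisfy (A1), so Theorem 4.2 of Ref. 13 applies.

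## 3. Sparse Kernel Decompositions on Arbitrary Polyhedra

Let $G$ be the graph formed by the mesh edges on $\partial\Omega$. A cycle $\gamma$ of $G$ can be pushed slightly into $\mathbb R^3\setminus\overline\Omega$. The linking number with the pushed cycle defines a class $\lambda(\gamma)\in H^1(\overline\Omega;\mathbb R)$. The linear map $\lambda$ is onto. Indeed, Alexander duality identifies $H^1(\overline\Omega)$ with the first homology of the complement, and the Mayer–Vietoris sequence shows that $H_1(\partial\Omega)$ maps onto the latter.

Suppose that $\gamma=\partial W$ for a polyhedral 2-chain $W$ in $\mathbb R^3$. Add to $W$ a thin strip joining $\gamma$ to its pushed copy, and perturb the result into general position. Its signed intersection numbers with the mesh edges form a cocycle, because its boundary misses $\overline\Omega$. Hence *$\lambda(\gamma)$ has a representative supported on the edges within distance one of $W$*.

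We need short cycles and small fillings. The first lemma is essentially due to Rizzi (Ref. 14). The second uses the grid deformation of Federer and Fleming (Ref. 9).

**Lemma 3.1.** *If a graph has at most $N$ edges and its cycle space has dimension $\nu$, then this space has a basis of simple cycles of total length $O(N\log(\nu+1))$.*

**Proof.** Repeatedly delete vertices of degree at most one, and consider a remaining component. If it is a cycle, regard it as a single chain. Otherwise, replacing the maximal chains through vertices of degree two by edges gives a multigraph with minimum degree at least three and at most $2\nu$ vertices. In both cases there is a cycle made of $O(\log(\nu+1))$ chains. Record it, delete its longest chain, and repeat.

Each step lowers the dimension of the cycle space by one, and the recorded cycles are independent. The deleted chains are edge-disjoint, which gives the bound. □

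**Lemma 3.2.** *Let $\gamma$ be a simple cycle of $G$ with $p$ edges and diameter at most $m$, where $m\ge1$, and put $M=\min\{N,m^3\}$. Then $\lambda(\gamma)$ has a representative $u$ with $\operatorname{nnz}(u)\lesssim\sqrt{pM}$.*

**Proof.** If $p^3\le M$, take the cone over $\gamma$ from one of its vertices. It consists of at most $p$ triangles of width $O(1)$ and length $O(p)$. So $O(p^2)$ edges are within distance one of it, and $p^2\le\sqrt{pM}$.

Otherwise let $r=\lceil\sqrt{M/p}\,\rceil$. Since $p\lesssim M$, we have $r\simeq\sqrt{M/p}$ and $r\lesssim p$. Also $r^3\lesssim r^2p\lesssim m^3$, so $r\lesssim m$. Take a randomly translated cubic grid of spacing $r$. Cut $\gamma$ into $O(p/r)$ arcs of at most $r$ edges. Join each cut point to a nearest grid vertex, and join consecutive such vertices by $O(1)$ grid edges. This writes $\gamma$ as a cycle $\gamma_0$ of the grid plus $O(p/r)$ loops.

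Each loop consists of one arc and $O(1)$ segments of length $O(r)$. Its cone is within distance one of $O(r^2)$ mesh edges, so the loops contribute $O(pr)$.

The cycle $\gamma_0$ bounds a chain of grid squares inside a ball of radius $O(m)$ that does not depend on the translation. Only $O(M)$ mesh edges are near this ball. Each is within distance one of a grid plane with probability $O(1/r)$. For some translation, the total is therefore $O(pr+M/r)=O(\sqrt{pM})$. □

**Theorem 3.1.** *For every mesh as in Sec. 2, with $N$ edges and first Betti number $\beta$,*
$$S_*(\mathcal T)\lesssim N\min\Big\{1+\sqrt{\beta\log(\beta+1)},\ N^{1/3}\sqrt{\log N}\Big\}.$$
*The bound is attained by a decomposition that is independent of $\epsilon$ and satisfies* (A1).

**Proof.** The nodal gradients have $2N$ nonzero coefficients in total. By (2.3), it remains to find sparse representatives of a spanning set of $H^1(\overline\Omega;\mathbb R)$.

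Take a spanning forest of $G$ and $\beta$ further edges whose fundamental cycles are mapped by $\lambda$ to a basis. Apply Lemma 3.1 to this subgraph, obtaining cycles of lengths $p_1,\dots,p_\beta$. By Lemma 3.2, their classes have representatives with total support of order at most
$$\sum_j\sqrt{p_jN}\le\Big(\beta N\sum_jp_j\Big)^{1/2}\lesssim N\sqrt{\beta\log(\beta+1)}.$$

For the second bound, take nested cubic grids of spacings $2^k$, $0\le k\le k_0$, with $2^{k_0}\simeq N^{1/3}$ and a common uniformly random translation. Let $G_k$ consist of the edges of $G$ with both ends in one cube of level $k$. Let $G_{-1}$ have no edges, and let $G_{k_0+1}=G$. The number $\nu_k$ of edges in $G_k\setminus G_{k-1}$ satisfies $\mathbb E\nu_k\lesssim2^{-k}N$.

Extend a spanning forest of $G_{k-1}$ to one of $G_k$, and add the remaining edges of $G_k\setminus G_{k-1}$. The cycle space of this graph has dimension at most $\nu_k$, and it complements the cycle space of $G_{k-1}$ in that of $G_k$. Lemma 3.1 gives it a basis of total length $O(N\log N)$. For each cycle of this basis, Lemma 3.2 applies with $M\lesssim8^k$, also when $k=k_0+1$.

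Level $k$ thus contributes $O\big((\nu_k8^kN\log N)^{1/2}\big)$, whose expectation is $O(2^kN\sqrt{\log N})$. Summing over $k$ completes the proof. □

**Remark 3.1.** The other two systems treated in Ref. 13 are much cheaper. For $H(\mathrm{grad})$ the kernel consists of the constants. For $H(\mathrm{div})$ it is the cycle space of the dual graph, with one extra vertex for the exterior. By Lemma 3.1, (A1) can then be met with size $O(N\log N)$, whatever the topology.

## 4. Braided Domains and the Matching Lower Bound

The idea of forcing geometric complexity by placing a thickened expander-like structure in $\mathbb R^3$ goes back to Kolmogorov and Barzdin; see Gromov and Guth (Ref. 10). Here we must control every real linear combination of cuts at once.

### 4.1. *Domains defined by permutations*

The points of $\Lambda_n=\{0,\dots,n-1\}^2$ are called *sites*. Two sites are adjacent if they differ by a unit coordinate vector. Components of sets of sites refer to this adjacency, while distances are taken in the maximum norm. The *rim* consists of the sites adjacent to $\mathbb Z^2\setminus\Lambda_n$.

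A *layer* is a product of disjoint transpositions of adjacent sites. It is *idle* if it is the identity. Every permutation of $\Lambda_\ell$ is a product of $3\ell$ layers (Ref. 1).

A sequence of $D$ layers moves $n^2$ *strands*, which we label by their initial sites. We draw them as disjoint lattice paths. In layer $t$, an unmoved strand at $z$ runs vertically from $(3z,3t-3)$ to $(3z,3t)$. If $z$ and $z+(1,0)$ are exchanged, then relative to $(3z,3t-3)$ the two strands follow the polygons
$$(0,0,0),\,(0,0,1),\,(0,1,1),\,(3,1,1),\,(3,1,2),\,(3,0,2),\,(3,0,3),$$
$$(3,0,0),\,(3,0,1),\,(1,0,1),\,(1,0,2),\,(0,0,2),\,(0,0,3).$$
The other direction is treated symmetrically. Extend the paths vertically at both ends, dilate them by four, and add $[0,1]^3$ to each. This gives tubes at mutual distance at least three. Remove them from the box
$$(-3,12n-3)^2\times(-12,12D+12).$$
The result is a connected Lipschitz polyhedron made of unit cubes. We divide each cube into six tetrahedra in the standard way. Then $N\simeq n^2D$.

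*Section $t$*, for $0\le t\le D$, is the slice at height $12t$. It is divided into the *cells* $12z+[-3,9]^2$, each with one square hole. For $u\in V$, let $c_j^t(u)$ be the counterclockwise circulation around the hole of strand $j$. Call $z$ *active* in section $t$ if $u_e\ne0$ for some edge of its closed cell. The number of active pairs $(z,t)$ is at most $2\operatorname{nnz}(u)$. Stokes' theorem gives two facts.

**(S1)** Up to sign, $c_j^t-c_j^s$ is the flux of $\operatorname{curl}u$ through the wall of tube $j$ between sections $s$ and $t$.

**(S2)** Let $Y$ be an inactive site, or a component of the active set that avoids the rim. Up to sign, the sum of $c_j^t$ over the strands located in $Y$ is the flux of $\operatorname{curl}u$ through the cells of $Y$.

For (S2), note that $u_e=0$ on the boundary of the union of these cells. For $u\in\mathcal N$, the vector $c(u)=(c_j^t(u))_j$ is independent of $t$ by (S1).

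### 4.2. *Permutations that separate the strands*

Put $\eta=24^{-8}/5$ and $\delta=\eta/16$.

**Lemma 4.1.** *Let $R\ge1$ be an integer. Let $\mathcal F$ be a family of ordered tuples of distinct sites of $\Lambda_\ell$, with at most $4^{mR}$ tuples of each length $m\ge1$. Put $\rho_m=\eta\ell/\sqrt m$. There are permutations $\pi_1,\dots,\pi_R$ of $\Lambda_\ell$ such that the following hold for every $(j_1,\dots,j_m)\in\mathcal F$.*

(i) *Call $(i,r)$* crowded *if $\pi_rj_i$ is at distance less than $\rho_m$ from $\mathbb Z^2\setminus\Lambda_\ell$ or from some $\pi_rj_{i'}$ with $i'<i$. At most $mR/8$ pairs are crowded.*

(ii) *Let $X_1,\dots,X_R\subset\Lambda_\ell$ satisfy $\sum_r|X_r|\le\delta R\ell\sqrt m$. Call $(i,r)$* attached *if $\pi_rj_i$ lies in a component of $X_r$ that meets the rim or contains some $\pi_rj_{i'}$ with $i'<i$. At most $mR/4$ pairs are attached.*

**Proof.** Choose the permutations independently and uniformly. Fix a tuple and write $\rho=\rho_m$. If $\rho\le1$, no pair is crowded. Otherwise $m<\eta^2\ell^2$. Reveal the values $\pi_rj_i$ one at a time, with $i$ increasing for each $r$. Given the past, a pair is crowded with probability at most
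$$\frac{9m\rho^2+4\ell\rho}{\ell^2-m}\le\frac{9\eta^2+4\eta}{1-\eta^2}\le5\eta.$$
So (i) fails for this tuple with probability at most $2^{mR}(5\eta)^{mR/8}=12^{-mR}$. The sum over $\mathcal F$ is at most $\sum_m3^{-mR}<1$. Hence some choice satisfies (i) for all tuples.

We deduce (ii). If $(i,r)$ is attached but not crowded, then the component of $\pi_rj_i$ contains a site at every integer distance less than $\rho$ from $\pi_rj_i$. The open ball of radius $\rho/2$ around $\pi_rj_i$ therefore contains at least $\rho/2$ sites of $X_r$. For fixed $r$, the balls belonging to uncrowded pairs are disjoint. So the number of attached, uncrowded pairs is at most $2\rho^{-1}\sum_r|X_r|\le mR/8$. □

**Lemma 4.2.** *Take $\ell=n$ in Lemma 4.1. Suppose that for each $r$ the braid has a stretch of $q$ idle layers in which every strand $j$ is at $\pi_rj$. If $u\in\mathcal N$ and the support of $c(u)$, suitably ordered, is a tuple of length $m$ in $\mathcal F$, then*
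$$\operatorname{nnz}(u)\ge\tfrac12\delta Rnq\sqrt m.$$

**Proof.** Among the $q$ sections on top of the layers of the $r$th stretch, choose one with the smallest active set $X_r$. Then $q\sum_r|X_r|\le2\operatorname{nnz}(u)$.

Every strand with $c_j\ne0$ occupies an active site. By (S2), a component of $X_r$ that avoids the rim contains either none or at least two of these strands. Thus at least $mR/2$ pairs are attached. By Lemma 4.1(ii), $\sum_r|X_r|>\delta Rn\sqrt m$. □

### 4.3. *The lower bound*

To gain the logarithm in (1.2), we join the ends of the tubes so that every nonzero $c(u)$ has large support.

**Theorem 4.1.** *Let $\beta\ge2$, let $N$ exceed an absolute constant, and put $b=\min\{\beta,N^{2/3}\}$. There is a mesh as in Sec. 2, with at most $N$ edges and first Betti number at most $\beta$, such that*
$$S_*(\mathcal T)\ge Z(\mathcal T)\gtrsim N\sqrt{b\log b}.$$

**Proof.** If $b$ is bounded by an absolute constant, take a box and use (2.3). Otherwise choose a large power of two $n\simeq\sqrt b$ with $n^2\le\beta$ and $Cn^3\le N$, where $C$ is a large constant.

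By a theorem of Erdős and Sachs (Ref. 8), for every $g\ge3$ and every even $v\ge4^g$ there is a 4-regular graph with $v$ vertices and girth at least $g$. Take $v=n^2/4$ and $g=\log_2n-1$, and let $\Gamma$ be the bipartite double cover. It has $n^2$ edges, $n^2/4$ vertices on each side, and girth at least $g$.

Partition $\Lambda_n$ into $2\times2$ blocks. Label the edges of $\Gamma$ by sites so that the edges at each left vertex form a block. Let $\tau$ be a permutation that moves the edges at each right vertex into a block.

Let $\mathcal F$ contain one ordering of the edge set of each nonempty subgraph of $\Gamma$ with minimum degree at least two. Such a subgraph with $m$ edges has at most $m/g$ components. It is determined by one root edge in each component and by the record, in a breadth-first search, of which of the six neighbors of each of its edges belong to it. For large $n$, there are therefore at most
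$$(n^2+1)^{m/g}\,2^{6m}\le4^{5m}$$
such subgraphs. Apply Lemma 4.1 with $\ell=n$ and $R=5$.

The braid is as follows. For $r=1,\dots,5$, perform $\pi_r$, then $q$ idle layers, then $\pi_r^{-1}$. Finally perform $\tau$. We can choose $q\ge n$ with $q\simeq N/n^2$ so that the mesh has at most $N$ edges.

We modify the two end slabs of the domain. In each, the four tubes of a block now end in a common rectangular cavity made of unit cubes. The cavities are separated from each other and from the outer boundary. The union of tubes and cavities is then a thickening of $\Gamma$. By Alexander duality, the first Betti number of $\Omega$ equals the dimension of the cycle space of $\Gamma$. This lies between $n^2/2$ and $n^2\le\beta$.

For $u\in\mathcal N$, Stokes' theorem on the wall of a cavity shows that the four circulations at each vertex of $\Gamma$ sum to zero. If $c(u)\ne0$, its support therefore belongs to $\mathcal F$ and has at least $g$ elements. Lemma 4.2 gives
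$$\operatorname{nnz}(u)\gtrsim nq\sqrt g.$$

Each cycle of $\Gamma$ defines a closed curve in the complement of $\overline\Omega$. The circulations of its linking cocycle are, up to a common sign, the coefficients of the cycle. So $c$ has rank at least $n^2/2$ on $\mathcal N$, and every basis of $\mathcal N$ contains at least $n^2/2$ vectors with $c(u)\ne0$. Consequently,
$$Z(\mathcal T)\gtrsim n^3q\sqrt g\simeq N\sqrt{b\log b}.\qquad\square$$

Theorems 3.1 and 4.1 together prove (1.2). By (2.3), the same formula holds for $Z$.

## 5. Lower Bounds on the Convergence Rate

We now braid the tubes on all scales. Let $n=2^L$ with $L\ge2$. For each $\ell=2,4,\dots,n$, apply Lemma 4.1 with $R=L$ to the family of *all* tuples in $\Lambda_\ell$. This is allowed because $\ell^{2m}\le4^{mL}$.

An *$\ell$-stage* acts simultaneously in all the $\ell\times\ell$ blocks that partition $\Lambda_n$. For $r=1,\dots,L$, it performs $\pi_r$, then $\ell$ idle layers, then $\pi_r^{-1}$. It has $7L\ell$ layers and returns each strand to its initial site.

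Concatenate $n/\ell$ such stages for every $\ell$. Let $\Omega_n$ be the resulting domain of Sec. 4.1, without cavities, dilated to mesh size $h$. Then
$$D=7L^2n,\qquad N\simeq n^3L^2,\qquad\beta=n^2.$$
For $h=1/n$, its cross-section has diameter of order one.

An *$\ell$-chamber* $B$ is the closed part of the domain that lies over one block during one $\ell$-stage. There are $(n/\ell)^3$ of them. For $u\in V$, we use three quantities:

- $c_B(u)\in\mathbb R^{\ell^2}$ is the vector of circulations in the bottom section of $B$;
- $\sigma_B(u)$ is the number of active pairs in $B$, counted over the sections on top of its $L\ell$ designated idle layers;
- $F_B(u)=\sum_{f\subset B}|(du)_f|$.

For fixed $\ell$,
$$\sum_B\sigma_B(u)\le2\operatorname{nnz}(u),\qquad\sum_BF_B(u)\lesssim\operatorname{nnz}(u)^{1/2}\|\operatorname{curl}u\|_0.\tag{5.1}$$
We write $|\cdot|_p$ for the $\ell^p$ norm of a vector.

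### 5.1. *Circulations of sparse fields*

The ordering argument in the next proof is adapted from the analysis of expander matrices in Ref. 3.

**Lemma 5.1.** *If $u\in V$ and $\sigma_B(u)\le\delta L\ell^2$, then $|c_B(u)|_1\le4F_B(u)$.*

**Proof.** In the $r$th idle stretch, choose a section $t_r$ whose active set $X_r$ within the block is smallest. Then $\sum_r|X_r|\le\delta L\ell$.

Write $c=c_B(u)$, and order the strands of the block so that $|c_{j_1}|\ge|c_{j_2}|\ge\cdots$. By Lemma 4.1(ii), for every $m$ at most $mL/4$ pairs $(i,r)$ with $i\le m$ are attached. Summation by parts gives
$$\sum_{(i,r)\text{ attached}}|c_{j_i}|\le\tfrac14L|c|_1.$$

Let $\mathcal Y_r$ consist of the single sites of the block outside $X_r$ and the components of $X_r$ that avoid the rim of the block. A pair $(i,r)$ is unattached exactly when $j_i$ is the first strand located in some $Y\in\mathcal Y_r$. The triangle inequality therefore gives
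$$\sum_r\sum_{Y\in\mathcal Y_r}\Big|\sum_{\pi_rj\in Y}c_j\Big|\ge\big(\tfrac34-\tfrac14\big)L|c|_1.$$

For fixed $r$, replace $c_j$ by $c_j^{t_r}$. By (S1), this changes the sum over $Y$ by at most $F_B(u)$. By (S2), the new sum is at most $F_B(u)$. Hence the left-hand side is at most $2LF_B(u)$. □

**Lemma 5.2.** *Every $u\in\mathcal N$ satisfies*
$$|c(u)|_1\lesssim L^{-2}n^{-4}\operatorname{nnz}(u)^{3/2}\|u\|_0.$$

**Proof.** We use the $n$-stage. Let $c=c(u)$ have $m\ge1$ nonzero entries, ordered by decreasing modulus, and put $\rho=\rho_m$. Lemma 4.2 with $q=n$ gives $\operatorname{nnz}(u)\gtrsim Ln^2\sqrt m$, that is,
$$\rho\gtrsim Ln^3/\operatorname{nnz}(u).\tag{5.2}$$

For $m'\le m$ we have $\rho\le\rho_{m'}$. By Lemma 4.1(i), at most $m'L/8$ pairs with $i\le m'$ are crowded. As before, the sum of $|c_{j_i}|$ over the crowded pairs is at most $L|c|_1/8$. Define
$$\chi_r(z)=\sum_{i:\,(i,r)\text{ uncrowded}}\operatorname{sgn}(c_{j_i})\big(\rho/2-|z-\pi_rj_i|_\infty\big)_+,\qquad z\in\mathbb Z^2.$$
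The terms have disjoint supports contained in $\Lambda_n$. So $|\chi_r|\le\rho/2$, and its values at adjacent sites differ by at most two. Moreover,
$$\sum_r\sum_jc_j\chi_r(\pi_rj)\ge\tfrac\rho2\big(\tfrac78-\tfrac18\big)L|c|_1.$$

Since $\operatorname{curl}u=0$, each $c_j$ is also the circulation around the outer boundary of the cell of strand $j$. Collecting the terms that belong to each cell side gives
$$\sum_jc_j\chi_r(\pi_rj)\le2\sum_{e\subset\text{section }t}|u_e|$$
for each of the $n$ sections $t$ of the $r$th idle stretch. Summing over $t$ and $r$, we get
$$\rho Ln|c|_1\lesssim\sum_e|u_e|\lesssim\operatorname{nnz}(u)^{1/2}\|u\|_0.$$
Now apply (5.2). □

Without a restriction on the support, circulations can be produced with little energy.

**Lemma 5.3.** *There are $\zeta_j\in\mathcal N$, $j\in\Lambda_n$, such that $c(\zeta_j)$ is the $j$th unit vector and $\sum_j\|\zeta_j\|_0^2\lesssim NL$.*

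**Proof.** The center line of tube $j$ never descends. Tilt its horizontal pieces slightly to obtain a graph $\{(y_j(s),s)\}$. Only finitely many layer shapes occur, so we may take $y_j$ with Lipschitz constant $O(1)$ and its graph at distance $\gtrsim1$ from $\Omega_n$.

Let $(\zeta_j)_e$ be the increment along $e$ of the polar angle of $(x_1,x_2)-y_j(x_3)$, divided by $2\pi$. This defines a cocycle with the required circulations. On an edge at horizontal distance $d$ from the graph, $|(\zeta_j)_e|\lesssim(1+d)^{-1}$. Hence $\|\zeta_j\|_0^2\lesssim D\log n$. □

### 5.2. *Convergence estimates*

In both proofs below, $\xi\in\mathbb R^{n^2}$ is a standard Gaussian vector and $v=\sum_j\xi_j\zeta_j$. Thus
$$v\in\mathcal N,\qquad c(v)=\xi,\qquad\mathbb E\|v\|_0^2\lesssim NL.\tag{5.3}$$

**Theorem 5.1.** *There is $c_0>0$ such that, for every $\epsilon>0$, every method for* (1.1) *on $\Omega_n$ of size $\omega N$ with $\omega\le c_0N^{1/3}/\log^2N$ satisfies*
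$$K\gtrsim\frac1{\epsilon h^2\,\omega^3\log^7N}.$$

**Proof.** Let $\ell$ be the least power of two with $\ell\ge\max\{2,\,8\omega N/(\delta Ln^3)\}$. Then $\ell\simeq\omega L$, and $\ell\le n$ if $c_0$ is small.

Call $\phi_k$ *heavy* in the $\ell$-chamber $B$ if $\sigma_B(\phi_k)>\delta L\ell^2$. By (5.1), the number of heavy pairs $(k,B)$ is at most
$$\frac{2\omega N}{\delta L\ell^2}\le\frac{n^3}{4\ell}.$$
Let $\Pi_B$ be the orthogonal projection of $\mathbb R^{\ell^2}$ onto the orthogonal complement of the vectors $c_B(\phi_k)$ with $\phi_k$ heavy in $B$. Let $\xi_B$ be the restriction of $\xi$ to the strands of $B$, and define
$$w(u)=\sum_B\xi_B\cdot\Pi_Bc_B(u).$$
The dimensions $\ell^2$ add up to $n^3/\ell$ over all chambers, so
$$\mathbb E\,w(v)=\sum_B\operatorname{tr}\Pi_B\ge\frac{3n^3}{4\ell}.$$

Chambers in which $\phi_k$ is heavy contribute nothing to $w(\phi_k)$. In the others, Lemma 5.1 applies. By Minkowski's inequality, (5.1) and $\|\phi_k\|_a=1$,
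$$\big(\mathbb E\,w(\phi_k)^2\big)^{1/2}\le\sum_B|\Pi_Bc_B(\phi_k)|_2\le4\sum_BF_B(\phi_k)\lesssim\operatorname{nnz}(\phi_k)^{1/2}.$$

Take square roots in (2.1), then expectations, and apply the Cauchy–Schwarz inequality and (5.3). This gives
$$\frac{n^6}{\ell^2}\lesssim K\cdot\epsilon NL\cdot\omega N\simeq K\epsilon\,\omega\,n^6L^5.$$
The claim follows from $\ell\simeq\omega L$ and $L\simeq\log N$, after restoring $h$. □

By Theorem 3.1, the range of $\omega$ in Theorem 5.1 is optimal up to logarithms. Beyond that range $K$ can stay bounded as $\epsilon\to0$, but the next result shows that it is at first still large.

**Theorem 5.2.** *For every family of methods for* (1.1) *on $\Omega_n$, indexed by $\epsilon$ and of size at most $\omega N$,*
$$\liminf_{\epsilon\to0}K\gtrsim\frac{N^{4/3}}{\omega^3\log^8N}.$$
*In particular, a bound on $K$ independent of both $\epsilon$ and $n$ requires size at least of order $N^{13/9}/\log^3N$.*

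**Proof.** Let $K_0$ exceed the lower limit, and take the $\psi_k$ of Lemma 2.2 with $S=\omega N$. At most $n^2/4$ of them have more than $4S/n^2$ nonzero coefficients. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of their circulation vectors, and put $w(u)=\xi\cdot\Pi c(u)$ on $\mathcal N$.

Then $\mathbb E\,w(v)\ge3n^2/4$. Applying Lemma 5.2 to the remaining $\psi_k$, we find
$$\sum_k\mathbb E\,w(\psi_k)^2\lesssim\frac1{L^4n^8}\Big(\frac S{n^2}\Big)^2\sum_k\operatorname{nnz}(\psi_k)\le\frac{S^3}{L^4n^{12}}.$$
As in the previous proof, (2.2) and (5.3) yield $n^4\lesssim K_0\,NL\cdot S^3L^{-4}n^{-12}$. Since $N\simeq n^3L^2$,
$$K_0\gtrsim\frac{n^4}{\omega^3L^5}\simeq\frac{N^{4/3}}{\omega^3L^{23/3}}.\qquad\square$$

**Remark 5.1.** Both theorems remain true if an arbitrary coarse space of dimension at most $\beta/4=n^2/4$ is left out when the size is counted. To see this, take $\xi$ to be standard Gaussian on the subspace for which $w$ annihilates the omitted $\phi_k$, or the omitted $\psi_k$. This subspace has codimension at most $n^2/4$, and the second moments used above do not increase. The quadratic form $\xi\mapsto w(v)$ has norm at most $n/\ell$ in the first proof and at most one in the second. So $\mathbb E\,w(v)$ is still at least $n^3/(2\ell)$, or $n^2/2$, respectively.

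## 6. Conclusions

For lowest order edge elements on quasi-uniform meshes, the worst-case price of the kernel condition (A1) is a factor of exact order $\sqrt{b\log b}$ in the size of the decomposition, where $b=\min\{\beta,N^{2/3}\}$. Inexact solvers of the kind considered here and $\epsilon$-dependent subspaces do not reduce it. It arises with constant coefficients, while for $H(\mathrm{grad})$ and $H(\mathrm{div})$ the corresponding factor is at most logarithmic.

Convergence that is also uniform in the mesh and the domain is polynomially more expensive. We do not know whether the exponent $13/9$ in Theorem 5.2, or the power of $\omega$ in Theorem 5.1, is optimal.
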